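\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ourS}{\mathtt{S}}
\newcommand{\ourP}{\mathtt{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\vr}{\mathsf{v}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Finite-Length Scaling for Shortened and Punctured Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuval and Tal showed that Wang--Liu shortening and Niu--Chen--Lin puncturing give capacity-achieving polar codes, with error probability $2^{-M^\beta}$ for any $\beta<1/2$ at all large codelengths $M$. Their theorem gives no rate of convergence to capacity. For the same two schemes, over binary-input memoryless channels, we prove that the gap is polynomially small in $M$, uniformly in the channel. The worst-case scaling exponent is exactly that of power-of-two polar codes, and hence at most $4.63$. If $0<H(X|Y)<1$ and $0.42\le\beta<1/2$, the fraction of indices with Bhattacharyya parameter below $2^{-M^\beta}$ falls short of its limit by $\Theta(M^{h(\beta)-1}/\sqrt{\log M})$, where $h$ is the binary entropy function. For such channels we also give a polynomial lower bound for smaller $\beta$, and a Gaussian law at $\beta=1/2$. The exponent in our upper bound remains valid for every pattern that splits a mother code of length $N$ into $N^{o(1)}$ runs.
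\end{abstract}

\section{Introduction}
A good deal is known about the speed at which polar codes \cite{Arikan} of length $N=2^n$ approach capacity. At a fixed rate, the error probability is about $2^{-\sqrt N}$ \cite{AT}, with a Gaussian correction in the second exponent \cite{HMTU}. At a fixed error probability, the gap to capacity is polynomially small \cite{HAU,GX}. In the worst case it is about $N^{-1/\mu}$, where the scaling exponent satisfies $3.579\le\mu\le4.63$ \cite{HAU,MHU,WLVG}. Trade-offs between these two regimes are given in \cite{MHU,WD,Wang}.

Other lengths can be reached by the shortening scheme of Wang and Liu \cite{WL} or the puncturing scheme of Niu, Chen, and Lin \cite{NCL}. Shuval and Tal \cite{ST} proved strong polarization for both, without a bound on the gap to capacity. Li et al.\ \cite{Li} study the number of unpolarized indices at such lengths, taking a scaling law for power-of-two codes as an assumption. Results on non-stationary channels give polarization without a rate \cite{Alsan}, or a polynomial gap for a modified transform with a larger bound on the exponent \cite{Mahdavifar}. We show that the two schemes, unmodified, retain the scaling exponent $\mu$ and the trade-off of Wang and Duursma \cite{WD,Wang} at every length.

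Let $(\bv X,\bv Y)$ consist of $M\ge2$ independent samples from a joint distribution $W(x;y)$ with $x\in\{0,1\}$. Let $\bv U$ be the shortening transform or the puncturing transform of $\bv X$. In terms of the conditional entropy $H$, the Bhattacharyya parameter $Z$, and the total variation distance $K$, define
\begin{align*}
\Delta_Z(M,\delta)&=1-H(X|Y)-\tfrac1M\left|\{i:Z(U_i|U^{i-1},\bv Y)<\delta\}\right|,\\
\Delta_K(M,\delta)&=H(X|Y)-\tfrac1M\left|\{i:K(U_i|U^{i-1},\bv Y)<\delta\}\right|.
\end{align*}
The main theorem of \cite{ST} states that, for fixed $W$ and $\delta=2^{-M^\beta}$ with $\beta<1/2$, both quantities are eventually below any $\epsilon>0$. All logarithms are to base $2$. For $\rho,\beta\in(0,1/2)$, put
\begin{equation}\label{eq:E}
q=\max\{\beta,\,1-2^{\rho-1}\},\qquad E_\rho(\beta)=1+\beta\log q+(1-\beta)\log(1-q).
\end{equation}
This is the trade-off curve of \cite{WD}. It is positive, tends to $\rho$ as $\beta\to0$, and equals $1-h(\beta)$ once $\beta\ge1-2^{\rho-1}$.

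Besides $\mu$, we use a best-case exponent $\nu$, which satisfies $3.579\le\nu\le\mu$. Both are defined in Section~\ref{sec:exponents}, in terms of power-of-two lengths only. Our result for the two transforms is as follows. Its first part is a special case of Theorem~\ref{thm:general} below.

\begin{theorem}\label{thm:main}
Fix $0<\beta<1/2$. For either transform, and with $\Delta$ standing for either $\Delta_Z$ or $\Delta_K$, the following hold.
\begin{enumerate}
\item Let $0<\rho<1/\mu$. There is a constant $C$, depending only on $\rho$ and $\beta$, such that for all $W$ and all $M\ge2$,
\[
\Delta\big(M,2^{-M^\beta}\big)\le C\,\frac{M^{-E_\rho(\beta)}}{\sqrt{\log M}}.
\]
\item Let $0<H(X|Y)<1$ and $1/\nu<\rho<1/2$. There is a constant $c>0$, depending on $W$, $\rho$, and $\beta$, such that for all $M$ large enough,
\[
\Delta\big(M,2^{-M^\beta}\big)\ge c\,\frac{M^{-E_\rho(\beta)}}{\sqrt{\log M}}.
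\]
\item Let $0<H(X|Y)<1$, let $n=\lceil\log M\rceil$, and let $\Phi$ be the standard normal distribution function. For all $M\ge2$ and $y>0$,
\[
\Delta_Z\big(M,2^{-2^y}\big)=\big(1-H(X|Y)\big)\,\Phi\!\left(\frac{2y-n}{\sqrt n}\right)+O\big(n^{-1/2}\big),
\]
where the implied constant depends only on $W$. The same holds for $\Delta_K$, with $H(X|Y)$ in place of $1-H(X|Y)$.
\end{enumerate}
\end{theorem}

Apply part 1 to $W$ and to the marginal distribution of $X$. The Honda--Yamamoto scheme \cite{HY} then gives, at every length $M$, a code of rate $I(X;Y)-O(M^{-E_\rho(\beta)})$, error probability $O(M2^{-M^\beta})$, and complexity $O(M\log M)$. Taking $\beta$ small, we see that for any $\mu'>\mu$, a gap $\epsilon$ is attained at a fixed error probability by \emph{every} length $M\ge C\epsilon^{-\mu'}$. No $\mu'<\mu$ has this property uniformly in $W$, because powers of two are among the lengths.

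When $\beta>1-2^{1/\mu-1}$, and in particular when $\beta\ge0.42$, parts 1 and 2 match. For every $W$ with $0<H(X|Y)<1$ they give
\[
\Delta\big(M,2^{-M^\beta}\big)=\Theta\big(M^{h(\beta)-1}/\sqrt{\log M}\big).
\]
For smaller $\beta$ we do not determine the exponent of an individual $W$. There, the two bounds differ to the extent that $\mu$ and $\nu$ do. By part 3, for fixed $0<R<1-H(X|Y)$, the $\lceil RM\rceil$-th smallest Bhattacharyya parameter $z$ satisfies
\[
\log\log\frac1z=\frac n2-\frac{\sqrt n}2\,\Phi^{-1}\!\left(\frac{R}{1-H(X|Y)}\right)+O(1).
\]
This carries the expansion of \cite{HMTU} over to all lengths, with a bounded remainder.

The proof in \cite{ST} rounds $M$ to its $t$ leading binary digits. This costs about $2^{-t}$ in rate and leaves $n-t$ steps for polarization, so optimizing $t$ leads only to the exponent $\mu+1$. We do not round. We use the order relation of \cite{ST} to define a distance between distributions, and show that the expected distance between neighboring distributions, summed along the vector, is at least halved by each polarization step. This decay is faster than polarization itself, so no steps need to be discarded.

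\section{The Transforms and the Scaling Exponents}
This section fixes notation and states the facts that we take from earlier work. Throughout, $\Bin(m)$ denotes a binomial random variable with parameters $m$ and $1/2$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on the codelength.

\subsection{Joint Distributions}
A joint distribution $A(x;y)$ has $x\in\{0,1\}$ and $y$ in a discrete alphabet. Its conditional entropy is $H(A)$, and
\[
Z(A)=2\sum_y\sqrt{A(0;y)A(1;y)},\qquad K(A)=\sum_y|A(0;y)-A(1;y)|.
\]
The two polarization operations are
\begin{align*}
(A\boxast B)(u_0;y_0,y_1)&=\sum_{u_1}A(u_0\oplus u_1;y_0)B(u_1;y_1),\\
(A\circledast B)(u_1;u_0,y_0,y_1)&=A(u_0\oplus u_1;y_0)B(u_1;y_1).
\end{align*}
By the chain rule,
\begin{equation}\label{eq:chain}
H(A\boxast B)+H(A\circledast B)=H(A)+H(B).
\end{equation}
The next lemma collects standard relations; compare \cite{Arikan,STmem}.

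\begin{lemma}\label{lem:ZK}
For all joint distributions $A$ and $B$,
\begin{gather}
H(A)\le Z(A),\qquad 1-H(A)\le K(A),\qquad Z(A)^2+K(A)^2\le1,\label{eq:HZK}\\
Z(A\circledast B)=Z(A)Z(B),\qquad Z(A)\le Z(A\boxast B)\le Z(A)+Z(B),\label{eq:Z}\\
K(A\boxast B)=K(A)K(B),\qquad K(B)\le K(A\circledast B)\le K(A)+K(B).\label{eq:K}
\end{gather}
In particular, $Z(A)^2\le2H(A)$ and $K(A)^2\le2(1-H(A))$.
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

Let $\ourS$ be the distribution of a bit that is always $0$, and $\ourP$ that of a uniform bit, both with a constant output. Following \cite{ST}, write $A\sqsubseteq B$ if $A$ is obtained from $B$ by finitely many steps, each of which either degrades the output or adds a function of the output to the bit. Write $A\equiv B$ if also $B\sqsubseteq A$. We use the following facts from \cite[Lemmas 2--5]{ST}.
\begin{itemize}
\item If $A\sqsubseteq B$, then $H(A)\ge H(B)$.
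\item Both $\boxast$ and $\circledast$ preserve $\sqsubseteq$ in each argument.
\item Every $A$ satisfies $\ourP\sqsubseteq A\sqsubseteq\ourS$ and $A\circledast\ourP\equiv A$.
\end{itemize}
The distribution $A\circledast\ourP$ is that of a symmetric channel with uniform input. Hence results on the entropies of polarized symmetric channels apply to all joint distributions. One such result is the following \cite[Eq.~(23)]{HAU}: if $H(V)=h(p)$, then
\begin{equation}\label{eq:extremes}
h\big(2p(1-p)\big)\le H(V\boxast V)\le2H(V)-H(V)^2.
\end{equation}

\subsection{Shortening and Puncturing}\label{sec:transforms}
Indices start at $0$. Write $j\preceq i$ if each binary digit of $j$ is at most the corresponding digit of $i$. The polar transform of a vector $\bv x$ of length $N=2^n$ is given by $u_i=\bigoplus_{j\succeq i}x_j$. This is the transform of \cite{ST} with the input listed in bit-reversed order.

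For a vector $\bv A$ of joint distributions of even length $m$, define two vectors of length $m/2$ by
\[
A^{[0]}_j=A_j\boxast A_{j+m/2},\qquad A^{[1]}_j=A_j\circledast A_{j+m/2}.
\]
For a binary string $\bv b$, the vector $\bv A^{[\bv b]}$ is obtained by applying these maps in turn. If all entries of $\bv A$ equal $V$, we denote the common entry of $\bv A^{[\bv b]}$ by $V^{\bv b}$.

Suppose that $\bv A$ has length $N$ and that $\bv b$ lists the digits of $i$, most significant first. We call the single entry of $\bv A^{[\bv b]}$ the $i$-th \emph{output} of $\bv A$, and denote it by $\bv A^{(i)}$. For independent pairs $(X_j,Y_j)\sim A_j$, it is the distribution of $(U_i;U^{i-1},\bv Y)$, up to a relabeling of the observation. Induction on $n$, using \eqref{eq:Z} and \eqref{eq:K}, gives
\begin{equation}\label{eq:weight}
Z(\bv A^{(i)})\ge\prod_{j\preceq i}Z(A_j),\qquad K(\bv A^{(i)})\ge\prod_{j\succeq i}K(A_j).
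\end{equation}
For $0<\delta<1$, the \emph{deficiencies} of $\bv A$ are
\begin{align*}
D_Z(\bv A,\delta)&=\sum_j\big(1-H(A_j)\big)-\big|\{i:Z(\bv A^{(i)})<\delta\}\big|,\\
D_K(\bv A,\delta)&=\sum_jH(A_j)-\big|\{i:K(\bv A^{(i)})<\delta\}\big|.
\end{align*}

Now let $n=\lceil\log M\rceil$, so that $N/2<M\le N$. The shortening transform appends $N-M$ zeros to $\bv X$, applies the polar transform, and keeps the first $M$ bits. The puncturing transform prepends $N-M$ independent uniform bits, applies the polar transform, and keeps the last $M$ bits. The corresponding \emph{shortening vector} and \emph{puncturing vector} are
\begin{equation}\label{eq:vectors}
[\,\underbrace{W\ \cdots\ W}_{M}\ \ourS\ \cdots\ \ourS\,]\qquad\text{and}\qquad[\,\ourP\ \cdots\ \ourP\ \underbrace{W\ \cdots\ W}_{M}\,].
\end{equation}
Call the $M$ indices that are kept \emph{active}. In both cases the kept bits are functions of $\bv X$, and the discarded bits are independent of $(\bv X,\bv Y)$. So the active outputs have the parameters $Z(U_i|U^{i-1},\bv Y)$ and $K(U_i|U^{i-1},\bv Y)$; see \cite[Remark 4]{ST}.

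By \eqref{eq:weight} and \eqref{eq:HZK}, an inactive output has $(H,Z,K)=(0,0,1)$ under shortening and $(H,Z,K)=(1,1,0)$ under puncturing. Therefore, for either vector,
\begin{equation}\label{eq:DDelta}
M\Delta_Z(M,\delta)=D_Z(\bv A,\delta),\qquad M\Delta_K(M,\delta)=D_K(\bv A,\delta).
\end{equation}
If $i$ is active, no entry $A_j$ with $j\preceq i$ is a shortened one, and no entry with $j\succeq i$ is a punctured one. Thus, if $i$ is active and has $w$ digits equal to $1$,
\begin{equation}\label{eq:activeweight}
Z(\bv A^{(i)})\ge Z(W)^{2^w},\qquad K(\bv A^{(i)})\ge K(W)^{2^{n-w}}.
\end{equation}

\begin{remark}\label{rem:dual}
Exchange $Z$ with $K$, $H$ with $1-H$, and the digit $0$ with the digit $1$. This exchanges the two halves of Lemma~\ref{lem:ZK}, and likewise those of \eqref{eq:weight}, \eqref{eq:DDelta}, and \eqref{eq:activeweight}. The other tools that we use are symmetric in $H$ and $1-H$. We therefore write the proofs for $Z$ only.
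\end{remark}

\subsection{The Scaling Exponents}\label{sec:exponents}
Let $\varphi(x)=x(1-x)$ and $G_\ell(V)=2^{-\ell}\sum_{\bv b\in\{0,1\}^\ell}\varphi(H(V^{\bv b}))$. With $\ell$ ranging over the nonnegative integers and $V$ over the distributions with $0<H(V)<1$, define
\[
\frac1\mu=\sup\Big\{\rho:\sup_{V,\ell}2^{\rho\ell}G_\ell(V)<\infty\Big\},\qquad
\frac1\nu=\inf\Big\{\rho:\inf_{V,\ell}2^{\rho\ell}\frac{G_\ell(V)}{G_0(V)}>0\Big\}.
\]
By \eqref{eq:chain} and \eqref{eq:extremes}, $G_1\ge G_0-G_0^2\ge\frac34G_0$. Hence $1/\mu\le1/\nu\le\log(4/3)<1/2$.

The number $\mu$ is the usual worst-case scaling exponent. Indeed, suppose that a polar code of length $2^\ell$ has rate $1-H(V)-\epsilon$ and that its Bhattacharyya parameters sum to at most $1$. Bounding $\varphi(H)$ by $H$ on the information set and by $1-H$ elsewhere gives $G_\ell(V)\le\epsilon+2^{1-\ell}$. So a gap of $O(2^{-\rho\ell})$, uniform in $V$, forces $\rho\le1/\mu$. Conversely, Theorem~\ref{thm:main} attains every $\rho<1/\mu$.

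The bound $\mu\le4.63$ is due to \cite{WLVG}. The bound $\nu\ge3.579$ is the lower estimate on $G_\ell$ in \cite[Sec.~IV]{HAU}. These numbers enter only the numerical consequences of our theorems.

\section{A Distance Between Joint Distributions}
In this section we show that the entries of a slowly varying vector approach one another under polarization.

\subsection{Distance and Variation}
Call two distributions comparable if one is $\sqsubseteq$ the other. Define
\[
d(A,B)=\inf\sum_{i=1}^r|H(C_i)-H(C_{i-1})|,
\]
where the infimum is over finite sequences $A=C_0,C_1,\ldots,C_r=B$ whose consecutive members are comparable. Clearly $d$ is symmetric and satisfies the triangle inequality.

\begin{lemma}\label{lem:d}
We have $|H(A)-H(B)|\le d(A,B)\le1$, and
\begin{equation}\label{eq:nonexp}
d(A\boxast B,A'\boxast B')+d(A\circledast B,A'\circledast B')\le d(A,A')+d(B,B').
\end{equation}
\end{lemma}
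\begin{IEEEproof}
The lower bound is immediate. The sequences $A,\ourS,B$ and $A,\ourP,B$ have costs that sum to $2$, which gives the upper bound.

By the triangle inequality, it suffices to prove \eqref{eq:nonexp} when only one argument changes. Say $B=B'$; the other case is the same. Take a sequence from $A$ to $A'$, and let $C\sqsubseteq C'$ be two consecutive members, in either order. Then $C\boxast B\sqsubseteq C'\boxast B$ and $C\circledast B\sqsubseteq C'\circledast B$. The entropy differences in these two pairs are nonnegative, and by \eqref{eq:chain} they sum to $H(C)-H(C')$. Summing along the sequence and taking the infimum proves the claim.
\end{IEEEproof}

The \emph{variation} of a vector $\bv A$ of length $m$ is
\[
\vr(\bv A)=\sum_{j=0}^{m-2}d(A_j,A_{j+1}).
\]
Both vectors in \eqref{eq:vectors} have variation at most $1$. Apply \eqref{eq:nonexp} to the pairs $(A_j,A_{j+m/2})$ and $(A_{j+1},A_{j+1+m/2})$, and sum over $0\le j\le m/2-2$. No term of $\vr(\bv A)$ is used twice, so
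\begin{equation}\label{eq:var}
\vr(\bv A^{[0]})+\vr(\bv A^{[1]})\le\vr(\bv A).
\end{equation}

\subsection{The Vector Process}\label{sec:process}
Let $\bv A_0$ be a random vector of $2^n$ joint distributions. We assume that it takes finitely many values and that $\E\,\vr(\bv A_0)\le1$. Let $b_1,\ldots,b_n$ be uniform bits, independent of each other and of $\bv A_0$. Set $\bv A_k=\bv A_{k-1}^{[b_k]}$, and let $\F_k$ be generated by $\bv A_0,b_1,\ldots,b_k$. We use the following notation.
\begin{itemize}
\item $H_k$ is the average entropy of the entries of $\bv A_k$. By \eqref{eq:chain}, it is a martingale.
\item $V_k$ is the first entry of $\bv A_k$, and $v_k=\vr(\bv A_k)$.
\item $L_k\in[0,\infty]$ is minus the logarithm of the largest Bhattacharyya parameter in $\bv A_k$.
\item $w_k=b_1+\cdots+b_k$.
\end{itemize}
By \eqref{eq:Z},
\begin{equation}\label{eq:L}
L_{k+1}\ge2L_k\ \text{ if }b_{k+1}=1,\qquad L_{k+1}\ge L_k-1\ \text{ if }b_{k+1}=0.
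\end{equation}

\begin{lemma}\label{lem:couple}
We have $\E v_k\le2^{-k}$, and every entry of $\bv A_k$ has entropy within $v_k$ of $H_k$. Moreover, if $k+\ell\le n$ and $\bv b=(b_{k+1},\ldots,b_{k+\ell})$, then
\begin{equation}\label{eq:couple}
\E\big[\,|H_{k+\ell}-H(V_k^{\bv b})|\ \big|\ \F_k\big]\le v_k.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:var}. Any two entries of $\bv A_k$ are at distance at most $v_k$, which gives the second. For the third, compare $\bv A_k$ with the constant vector whose entries are $V_k$. The distances between corresponding entries sum to at most $2^{n-k}v_k$. By \eqref{eq:nonexp}, this bound still holds after $\ell$ steps, if we sum over all $\bv b$ as well as over all entries. That sum has $2^{n-k}$ terms, so its average term is at most $v_k$. Since $d$ dominates the entropy difference, \eqref{eq:couple} follows.
\end{IEEEproof}

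Finally, define a measure $\Q\le\PP$ by $\Q(\mathcal G)=\E[(1-H_n)1_{\mathcal G}]$. For $\mathcal G\in\F_k$, the martingale property gives $\Q(\mathcal G)=\E[(1-H_k)1_{\mathcal G}]$. Since $H_n\le2^{-L_n}$,
\begin{equation}\label{eq:DQ}
2^{-n}\,\E D_Z\big(\bv A_0,2^{-2^y}\big)=\Q(L_n\le2^y)-\E\big[H_n1_{\{L_n>2^y\}}\big],
\end{equation}
where the last expectation lies between $0$ and $2^{-2^y}$.

\section{Main Theorem}
The upper bound uses nothing about the vectors in \eqref{eq:vectors} except their variation, and we state it in that generality. Let
\[
\Psi_\rho(m,y)=\sum_{k=0}^m2^{-\rho k}\,\PP\big(\Bin(m-k)<y\big).
\]

\begin{theorem}\label{thm:general}
Fix $0<\rho<1/\mu$. There is a constant $C$, depending only on $\rho$, with the following property. Let $\bv A$ be any vector of $N=2^n$ joint distributions, and suppose that $\vr(\bv A)\le2^t$ for an integer $0\le t\le n$. Then, for all $y>0$,
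\[
\max\big\{D_Z(\bv A,2^{-2^y}),\,D_K(\bv A,2^{-2^y})\big\}\le C\,N\,\Psi_\rho(n-t,y).
\]
\end{theorem}

The proof has two stages. First we show that $H_k$ polarizes at every rate $\rho<1/\mu$. Then we show that, after a random delay with an exponential tail, $L_k$ essentially doubles at each digit $1$.

The first stage uses the function $f=\sqrt\varphi$. It satisfies $2\varphi\le f\le1/2$ and $|f(x)-f(x')|\le\sqrt{|x-x'|}$. Potentials of this kind appear in \cite{HAU,GX,BGNRS}. The following lemma concerns the power-of-two transform alone.

\begin{lemma}\label{lem:contract}
For $0<\rho<1/\mu$, there is an $\ell\ge1$ such that for all $V$,
\[
2^{-\ell}\sum_{\bv b\in\{0,1\}^\ell}f(H(V^{\bv b}))\le2^{-\rho\ell}f(H(V)).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:rough}
For $0<\rho<1/\mu$, there is a $C$ depending only on $\rho$ such that for all $0\le k\le n$ and $\lambda>0$,
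\[
\E f(H_k)\le C2^{-\rho k}\qquad\text{and}\qquad\Q(L_k\le\lambda)\le C2^\lambda2^{-\rho k}.
\]
\end{lemma}
\begin{IEEEproof}
Take $\ell$ from Lemma~\ref{lem:contract}. For $k+\ell\le n$ and $\bv b$ as in Lemma~\ref{lem:couple},
\begin{align*}
\E[f(H_{k+\ell})\mid\F_k]
&\overset{\text{(a)}}\le\E[f(H(V_k^{\bv b}))\mid\F_k]+\sqrt{v_k}\\
&\overset{\text{(b)}}\le2^{-\rho\ell}f(H(V_k))+\sqrt{v_k}\\
&\overset{\text{(c)}}\le2^{-\rho\ell}f(H_k)+2\sqrt{v_k}.
\end{align*}
The steps are justified as follows.
\begin{itemize}
\item (a): the H\"older bound on $f$, Jensen's inequality, and \eqref{eq:couple}.
\item (b): Lemma~\ref{lem:contract}.
\item (c): the H\"older bound and $|H(V_k)-H_k|\le v_k$.
\end{itemize}
Since $\E\sqrt{v_k}\le2^{-k/2}$, the numbers $e_k=2^{\rho k}\E f(H_k)$ satisfy
\[
e_{k+\ell}\le e_k+2^{1+\rho\ell}\,2^{-(1/2-\rho)k}.
\]
The increments are summable because $\rho<1/2$, and $e_k\le2^{\rho\ell}$ for $k<\ell$. This proves the first bound.

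If $L_k\le\lambda$, then by Lemma~\ref{lem:ZK} some entry of $\bv A_k$ has entropy at least $4^{-\lambda}/2$. Hence $H_k+v_k\ge4^{-\lambda}/2$, and so $1\le2^{\lambda+1}(\sqrt{H_k}+\sqrt{v_k})$. Multiplying by $1-H_k$ gives
\[
\Q(L_k\le\lambda)\le2^{\lambda+1}\big(\E f(H_k)+\E\sqrt{v_k}\big),
\]
and the second bound follows.
\end{IEEEproof}

We turn to the second stage. Letting different indices begin their fast decay at different times is an idea of \cite{WD}, and feeding a weak estimate back into the argument goes back to \cite{AT}. We implement both through the last time at which $L_k$ is below a threshold.

\begin{lemma}\label{lem:delay}
For $0<\rho<1/\mu$, there are events $\Ev_k\in\F_k$, $0\le k\le n$, and an event $\Ev$, such that for all $y$,
\begin{equation}\label{eq:cover}
\{L_n\le2^y\}\subseteq\Ev\cup\bigcup_{k=0}^n\big(\Ev_k\cap\{w_n-w_k<y\}\big).
\end{equation}
They satisfy $\PP(\Ev_k)\le C2^{-\rho k}$ and $\Q(\Ev)\le C2^{-\rho n}$, where $C$ depends only on $\rho$.
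\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a decomposition.} Take thresholds $\lambda_0,\ldots,\lambda_n\ge4$. Let $\Ev_0$ be the sure event, and for $k\ge1$ let
\[
\Ev_k=\{L_{k-1}\le\lambda_{k-1},\ L_k>\lambda_k\}.
\]
For $k\ge1$, we have $H_k\le2^{-L_k}\le1/2$ on $\Ev_k$. Therefore
\begin{equation}\label{eq:PQ}
\PP(\Ev_k)\le2\Q(\Ev_k)\le2\Q(L_{k-1}\le\lambda_{k-1}).
\end{equation}
Fix $m\le n$ and suppose that $L_m>\lambda_m$. Let $k$ be the least index such that $L_j>\lambda_j$ for all $k\le j\le m$. Then $\Ev_k$ occurs. For $k\le j<m$ we have $L_j-1\ge L_j(1-1/\lambda_j)\ge L_j2^{-2/\lambda_j}$. So \eqref{eq:L} yields
\begin{equation}\label{eq:growth}
\log L_m>2+w_m-w_k-\sum_{j<m}\frac2{\lambda_j}.
\end{equation}

\emph{Step 2: constant thresholds.} Choose $\rho<\rho_1<1/\mu$ and $\lambda\ge4$ with $\rho_1-4/\lambda>\rho$, and set all $\lambda_j=\lambda$. By \eqref{eq:PQ} and Lemma~\ref{lem:rough}, $\PP(\Ev_k)\le C2^{-\rho_1k}$.

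Suppose that $\lambda<L_m\le(m+2)^2$. By \eqref{eq:growth}, there is a $k\le m$ for which $\Ev_k$ occurs and
\[
w_m-w_k<\tau,\qquad\text{where }\tau=2\log(m+2)+2m/\lambda.
\]
The difference $w_m-w_k$ is independent of $\F_k$. Put $s=2^{1-\rho_1}-1\in(1/4,1)$. By Markov's inequality,
\[
\PP(w_m-w_k<\tau)\le s^{-\tau}\Big(\frac{1+s}2\Big)^{m-k}\le4^\tau2^{-\rho_1(m-k)}.
\]
Summing over $k$, and adding the bound of Lemma~\ref{lem:rough} on $\Q(L_m\le\lambda)$, we get
\begin{equation}\label{eq:poly}
\Q\big(L_m\le(m+2)^2\big)\le C(m+2)^5\,2^{-(\rho_1-4/\lambda)m}\le C2^{-\rho m}.
\end{equation}

\emph{Step 3: growing thresholds.} Now use Step 1 with $\lambda_j=(j+2)^2$ and $m=n$, and let $\Ev=\{L_n\le\lambda_n\}$. The bounds on $\PP(\Ev_k)$ and $\Q(\Ev)$ follow from \eqref{eq:PQ} and \eqref{eq:poly}. Since $\sum_{j\ge0}2/(j+2)^2<2$, inequality \eqref{eq:growth} gives $\log L_n>w_n-w_k$. This proves \eqref{eq:cover}.
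\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Let $\bv A_0=\bv A^{[\bv b]}$, with $\bv b$ uniform on $\{0,1\}^t$. By \eqref{eq:var}, $\E\,\vr(\bv A_0)\le1$. We may thus run the vector process with $m=n-t$ in place of $n$. By \eqref{eq:chain}, $D_Z(\bv A,\delta)=2^t\,\E D_Z(\bv A_0,\delta)$. Using \eqref{eq:DQ}, Lemma~\ref{lem:delay}, and $\Q\le\PP$, we obtain
\[
\frac1ND_Z\big(\bv A,2^{-2^y}\big)\le\Q(\Ev)+\sum_{k=0}^m\PP(\Ev_k)\,\PP\big(\Bin(m-k)<y\big)\le C\,\Psi_\rho(m,y).
\]
Here $\Q(\Ev)$ is absorbed by the term $k=m$ of $\Psi_\rho$, which equals $2^{-\rho m}$ because $y>0$. The bound on $D_K$ follows by Remark~\ref{rem:dual}.
\end{IEEEproof}

It remains to evaluate $\Psi$.

\begin{lemma}\label{lem:Psi}
Let $0<\rho<\rho'<1/2$ and $0<\beta<1/2$. Take $q$ from \eqref{eq:E}, and let $s=q/(1-q)$. There is a $C$ such that for all $m\ge0$ and $y>0$,
\[
\Psi_{\rho'}(m,y)\le C\,\frac{(2-2q)^{-m}s^{-y}}{\sqrt{m+1}}.
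\]
Moreover, $(2-2q)^{-n}s^{-\beta n}=2^{-nE_\rho(\beta)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
Choose $\rho<\rho'<1/\mu$. Apply Theorem~\ref{thm:general} with exponent $\rho'$ and $t=0$ to the vectors in \eqref{eq:vectors}, taking $y=\beta\log M\le\beta n$. The claim follows from Lemma~\ref{lem:Psi}, \eqref{eq:DDelta}, and $M\le N<2M$.
\end{IEEEproof}

\section{The Converse and the Gaussian Law}
In this section $W$ is fixed, with $0<H(W)<1$, and constants may depend on it. The vector process starts from one of the two vectors in \eqref{eq:vectors}.

\subsection{The Converse}
The comparison in Lemma~\ref{lem:couple} also gives lower bounds. It shows that no choice of $M$ makes the process polarize at a rate above $1/\nu$.

\begin{lemma}\label{lem:slow}
Let $1/\nu<\rho<1/2$. There are $\eta,c>0$ and an infinite arithmetic progression $\mathcal K$, all independent of $M$, with the following property. For $k\in\mathcal K$ with $k\le n$, the event $\mathcal M_k$ that every entry of $\bv A_k$ has entropy in $[\eta,1-\eta]$ has probability at least $c2^{-\rho k}$.
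\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $\eta$ and $\mathcal K$ from Lemma~\ref{lem:slow}. By \eqref{eq:HZK}, on $\mathcal M_k$ every entry of $\bv A_k$ satisfies $\eta\le Z\le\sqrt{1-\eta^2}$. Fix an integer $r$ so large that
\[
2^r\ge\log\frac1\eta\qquad\text{and}\qquad2^{r-1}\log\frac1{1-\eta^2}\ge1+\frac8\beta.
\]
With $q$ as in \eqref{eq:E}, choose $k\in\mathcal K$ with $k=(1-\beta/q)n+O(1)$. Set
\[
m=n-k-r=\beta n/q+O(1),\qquad j=\lfloor\beta\log M\rfloor-2r=qm+O(1).
\]
For large $M$ we have $\beta n/2\le j\le m$. Let $\mathcal G$ be the event that $\mathcal M_k$ occurs, the next $r$ digits are ones, and exactly $j$ of the last $m$ digits are ones. By Lemma~\ref{lem:slow} and Stirling's formula,
\[
\PP(\mathcal G)\ge c\,\frac{2^{-\rho k-m(1-h(q))}}{\sqrt n}\ge c\,\frac{2^{-nE_\rho(\beta)}}{\sqrt n}.
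\]
The last step uses the identity $\rho(1-\beta/q)+(\beta/q)(1-h(q))=E_\rho(\beta)$. This is trivial if $q=\beta$, and otherwise follows from $\log(2-2q)=\rho$.

By \eqref{eq:Z}, the final Bhattacharyya parameter on $\mathcal G$ is at least $\eta^{2^{r+j}}$. Hence $L_n\le2^{j+2r}\le M^\beta$ on $\mathcal G$.

We claim next that $\Q(\mathcal G)\ge\PP(\mathcal G)/4$. Among the last $m$ digits, let $g_i$ count the zeros that have exactly $i$ of the $j$ ones before them. Given $\mathcal G$, the variables $g_0,\ldots,g_j$ are exchangeable, and each has mean $(m-j)/(j+1)\le2/\beta$. By Markov's inequality, $\sum_ig_i2^{-i}\le8/\beta$ with conditional probability at least $1/2$. Also, $L_{k+r}\ge1+8/\beta$ on $\mathcal G$. When both bounds hold, \eqref{eq:L} gives
\[
L_n\ge2^j\Big(L_{k+r}-\sum_{i=0}^jg_i2^{-i}\Big)\ge1,
\]
and so $1-H_n\ge1/2$. This proves the claim.

By \eqref{eq:DDelta} and \eqref{eq:DQ}, we conclude that
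\[
\frac MN\Delta_Z\big(M,2^{-M^\beta}\big)\ge\frac14\PP(\mathcal G)-2^{-M^\beta}.
\]
For large $M$, the last term is negligible.
\end{IEEEproof}

\subsection{The Gaussian Law}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 3]
Fix $\rho=1/(2\mu)$. We repeatedly use the bounds $\PP(\Bin(m)=j)\le C/\sqrt{m+1}$ and
\[
\sum_{k=0}^n\frac{(k+1)2^{-\rho k}}{\sqrt{n-k+1}}=O(n^{-1/2}).
\]
Let $\chi$ be the indicator that the index with digits $b_1,\ldots,b_n$ is active, and let $J=(1-H_n)\chi$. Then $\E J=(M/N)(1-H(W))$.

\emph{Step 1: reduction to $w_n$.} On $\{L_n>2^y\}$ we have $H_n\le1/2$, and hence $H_n\le f(H_n)$. By Lemma~\ref{lem:rough}, the last term of \eqref{eq:DQ} is $O(2^{-\rho n})$. An inactive index has $H_n=1$ or $L_n=\infty$. Thus
\begin{equation}\label{eq:g1}
\frac MN\Delta_Z\big(M,2^{-2^y}\big)=\E\big[J1_{\{L_n\le2^y\}}\big]+O(2^{-\rho n}).
\end{equation}
Let $\kappa=\log\log(1/Z(W))$, which is finite by \eqref{eq:HZK}. By \eqref{eq:activeweight}, an active index has $L_n\le2^{w_n+\kappa}$. In the other direction, Lemma~\ref{lem:delay} gives
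\[
\Q(L_n\le2^y,\,w_n\ge y)\le C2^{-\rho n}+C\sum_{k=0}^n2^{-\rho k}\,\PP\big(y-k\le\Bin(n-k)<y\big)=O(n^{-1/2}).
\]
Together,
\begin{equation}\label{eq:g2}
\E\big[J1_{\{w_n<y-\kappa\}}\big]\le\E\big[J1_{\{L_n\le2^y\}}\big]\le\E\big[J1_{\{w_n<y\}}\big]+O(n^{-1/2}).
\end{equation}

\emph{Step 2: $J$ is nearly uncorrelated with the events $\{w_n<z\}$.} A random variable in $[0,1]$ with mean $x$ has mean absolute deviation at most $2\varphi(x)$. Hence $\E|H_n-H_k|\le\E f(H_k)\le C2^{-\rho k}$. The active indices form a prefix or a suffix, so at most one value of $(b_1,\ldots,b_k)$ leaves $\chi$ undetermined. It follows that $J$ is within $C2^{-\rho k}$, in $L^1$, of the $\F_k$-measurable variable $(1-H_k)\E[\chi|\F_k]$. The martingale $J_k=\E[J|\F_k]$ therefore satisfies $\E|J_{k+1}-J_k|\le C2^{-\rho k}$.

For real $z$, the martingale $T_k=\PP(w_n<z\mid\F_k)$ satisfies
\[
|T_{k+1}-T_k|\le\max_j\PP\big(\Bin(n-k-1)=j\big)\le C/\sqrt{n-k}.
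\]
By orthogonality of martingale increments, uniformly in $z$,
\begin{equation}\label{eq:g3}
\E\big[J1_{\{w_n<z\}}\big]-\E J\cdot\PP(w_n<z)=\sum_{k=0}^{n-1}\E\big[(J_{k+1}-J_k)(T_{k+1}-T_k)\big]=O(n^{-1/2}).
\end{equation}

By the Berry--Esseen theorem, both $\PP(w_n<y)$ and $\PP(w_n<y-\kappa)$ equal $\Phi((2y-n)/\sqrt n)+O(n^{-1/2})$. Combining \eqref{eq:g1}--\eqref{eq:g3} completes the proof.
\end{IEEEproof}

\begin{remark}
The proofs apply the definitions of $\mu$ and $\nu$ only to distributions built from the entries of $\bv A$ by $\boxast$ and $\circledast$. So they hold within any class that contains $\ourS$ and $\ourP$ and is closed under these operations, with the exponents of that class. For the class of distributions equivalent to erasure channels with uniform input, one may use $\mu\le3.639$ \cite{MHU}.
\end{remark}

\section{Other Patterns}
A \emph{run} of a vector is a block of consecutive identical entries. Theorem~\ref{thm:general} applies to any vector with few runs. Such a vector may mix shortened positions, punctured positions, and several different channels.

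\begin{corollary}\label{cor:runs}
Fix $0<\rho<1/\mu$ and $0<\beta<1/2$. Let $\bv A$ have length $N=2^n\ge2$, and suppose that $\bv A$ or its bit reversal consists of at most $R$ runs. Then both deficiencies at $\delta=2^{-N^\beta}$ are at most $CRn\,N^{1-E_\rho(\beta)}$, where $C$ depends only on $\rho$ and $\beta$.
\end{corollary}
\begin{IEEEproof}
We may assume that $R\le N$ and that $n$ is large. In both cases we use Theorem~\ref{thm:general} with an exponent $\rho'\in(\rho,1/\mu)$, followed by Lemma~\ref{lem:Psi}. If $\bv A$ has at most $R$ runs, then $\vr(\bv A)<R$. Take $t=\lceil\log R\rceil$, and note that $(2-2q)^t\le2R$.

In the second case, list the entries in bit-reversed order. The list splits into at most $2Rn$ constant, aligned dyadic blocks. In this order, the outputs of an aligned block are obtained by applying $\boxast$ and $\circledast$ to equally indexed outputs of its two halves. By \eqref{eq:Z}, if one member of such a pair has $Z<\delta/2$, then one of the two results has $Z<\delta$. If both members have $Z<\delta/2$, then both results have $Z<\delta$. So the deficiency of a block at $\delta$ is at most the sum of the deficiencies of its halves at $\delta/2$.

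By iteration, $D_Z(\bv A,\delta)$ is at most the sum of the deficiencies of the constant blocks at $\delta/N\ge2^{-2^{\beta n+1}}$. A constant block of length $2^k$ contributes at most $C(1-q)^{-k}s^{-\beta n-1}\le CN^{1-E_\rho(\beta)}$.
\end{IEEEproof}

Thus $R=N^{o(1)}$ runs cost nothing in the exponent. This covers the bit-reversal patterns of \cite{BGL}, which have two runs after bit reversal. It also covers the 5G rule \cite{BCL}, applied at any mother length: that rule permutes $32$ sub-blocks and removes a prefix or a suffix, leaving at most $33$ runs.

Polynomially large variation does have a cost, and the resulting threshold on $\beta$ can be found exactly.

\begin{corollary}
Fix $0<\gamma<1$, and let $N=2^n\to\infty$.
\begin{enumerate}
\item If $0<\beta<(1-\gamma)/2$, then both deficiencies at $2^{-N^\beta}$ are at most $o(N)$, uniformly over all vectors with $\vr(\bv A)\le N^\gamma$.
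\item Let $0<H(W)<1$. There are vectors with $N/2$ entries $W$, $N/2$ entries $\ourP$, and at most $N^\gamma$ runs, such that for every $\beta>(1-\gamma)/2$, only $o(N)$ outputs have $Z<2^{-N^\beta}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the first part, $\Psi_\rho(n-\lceil\gamma n\rceil,\beta n)\to0$ by the law of large numbers and dominated convergence.

For the second, let $t$ be the largest odd integer not exceeding $\gamma n$. Set $A_j=W$ if a majority of the $t$ leading digits of $j$ are ones, and $A_j=\ourP$ otherwise. There are at most $2^t$ runs. All but $o(N)$ indices $i$ have at most $t/2+n^{2/3}$ ones among their leading $t$ digits, and at most $(n-t)/2+n^{2/3}$ ones among the rest. For such an $i$, an index $j\preceq i$ with $A_j=W$ omits fewer than $n^{2/3}$ of the leading ones. The number of these $j$ is therefore at most
\[
(n+1)^{n^{2/3}}\,2^{(n-t)/2+n^{2/3}}=N^{(1-\gamma)/2+o(1)}.
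\]
Since $Z(\ourP)=1$ and $Z(W)>0$, the claim follows from \eqref{eq:weight}.
\end{IEEEproof}

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:ZK}]
Let $\alpha=|\PP(X=0|Y)-\PP(X=1|Y)|$ for $(X,Y)\sim A$, and let $\alpha'$ be an independent variable defined in the same way from $B$. Then
\[
K(A)=\E\alpha,\qquad Z(A)=\E\sqrt{1-\alpha^2},\qquad H(A)=\E\,h\big(\tfrac{1-\alpha}2\big).
\]
The standard bounds $1-\alpha\le h(\frac{1-\alpha}2)\le\sqrt{1-\alpha^2}$ and Jensen's inequality give \eqref{eq:HZK}. Substituting in the definitions gives $Z(A\circledast B)=Z(A)Z(B)$ and
\[
K(A\boxast B)=\E[\alpha\alpha'],\quad K(A\circledast B)=\E\max\{\alpha,\alpha'\},\quad Z(A\boxast B)=\E\sqrt{1-(\alpha\alpha')^2}.
\]
Now \eqref{eq:K} is immediate, and \eqref{eq:Z} follows from
\[
1-\alpha^2\le1-(\alpha\alpha')^2\le(1-\alpha^2)+(1-\alpha'^2).
\]
Finally, $Z^2\le1-(1-H)^2\le2H$ and $K^2\le1-H^2\le2(1-H)$.
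\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:contract}]
Let $F_m(V)$ be the average of $f(H(V^{\bv b}))$ over $\bv b\in\{0,1\}^m$. Choose $\rho<\rho_1<1/\mu$ and $2^{-1/2}<\theta<2^{-\rho_1}$.

We first treat entropies near $0$ and $1$, as in the `suction at the ends' of \cite{BGNRS}. Write $H=H(V)=h(p)$ with $p\le1/2$. As $H\to0$, we have $h(2p(1-p))=(2-o(1))H$. By \eqref{eq:extremes} and \eqref{eq:chain}, the two children of $V$ have entropies at most $2H$ and $o(H)$.

As $H\to1$, we have $1-h(2p(1-p))=O((1-H)^2)$, because $1-h(p)=\Theta((1-2p)^2)$. So the values of $1-H$ at the two children are at most $o(1-H)$ and $2(1-H)$.

In both limits, $F_1(V)\le(2^{-1/2}+o(1))F_0(V)$, uniformly in $V$. Hence there is an $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:suction}
F_1(V)\le\theta F_0(V)\qquad\text{whenever }H(V)\notin[\eta,1-\eta].
\end{equation}

The fraction of $\bv b\in\{0,1\}^m$ with $H(V^{\bv b})\in[\eta,1-\eta]$ is at most $G_m(V)/\varphi(\eta)\le C2^{-\rho_1m}$. Therefore $F_{m+1}(V)\le\theta F_m(V)+C2^{-\rho_1m}$. Since $\theta<2^{-\rho_1}$, there is a $C_1$ such that $F_m(V)\le C_12^{-\rho_1m}$ for all $V$ and $m$.

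Let $C_2=\max\{1,C_1/f(\eta)\}$. We show by induction on $m$ that $F_m(V)\le C_22^{-\rho_1m}F_0(V)$ for all $V$. This is clear if $m=0$ or $H(V)\in[\eta,1-\eta]$. Otherwise, the induction hypothesis for the two children gives $F_m(V)\le C_22^{-\rho_1(m-1)}F_1(V)$, and \eqref{eq:suction} completes the step. Any $\ell\ge1$ with $C_2\le2^{(\rho_1-\rho)\ell}$ now has the required property.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Psi}]
We have
\[
\PP(\Bin(m)=j)=\Big[\tbinom mjq^j(1-q)^{m-j}\Big](2-2q)^{-m}s^{-j},
\]
and the bracket is at most $C/\sqrt{m+1}$. Since $s<1$, summing over $j<y$ gives
\[
\PP(\Bin(m)<y)\le C(2-2q)^{-m}s^{-y}/\sqrt{m+1}.
\]
Apply this with $m-k$ in place of $m$, and use $2-2q\le2^\rho$ and $m+1\le(k+1)(m-k+1)$. The $k$-th term of $\Psi_{\rho'}(m,y)$ is then at most $\sqrt{k+1}\,2^{-(\rho'-\rho)k}$ times the claimed bound. These factors are summable. The final identity is a rearrangement of \eqref{eq:E}.
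\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slow}]
Let $\psi(x)=\min\{x,1-x\}$, so that $\varphi\le\psi\le2\varphi$.

\emph{Step 1: $2^k\,\E\psi(H_k)\to\infty$ as $k\to\infty$, uniformly over all $M$ with $n\ge k$.} This is a version of the usual dispersion argument. Let $\bv A'$ consist of the $2^k$ entries of $\bv A_0$ whose indices are multiples of $2^{n-k}$. Then $V_k$ is a uniformly chosen output of $\bv A'$. At least $2^{k-1}$ entries of $\bv A'$ are $W$, and the rest are $\ourS$ or $\ourP$.

Draw independent pairs $(\bv X',\bv Y')$ according to $\bv A'$, let $\bv U'$ be the polar transform of $\bv X'$, and let $T=-\log P(\bv X'|\bv Y')$. The entries $\ourS$ and $\ourP$ contribute constants to $T$. Each entry $W$ contributes a term of finite, positive variance: zero variance would make all nonzero posterior probabilities equal, forcing $H(W)\in\{0,1\}$. By the central limit theorem, $\E(T-\E T)^+\to\infty$ uniformly.

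Put $h_i=H(U'_i|U'^{\,i-1},\bv Y')$ and $\mathcal B=\{i:h_i>1/2\}$. Write $T=T'+T''$, where
\[
T'=-\log P(\bv U'_{\mathcal B}|\bv Y'),\qquad T''=-\log P(\bv U'_{\mathcal B^c}|\bv U'_{\mathcal B},\bv Y')\ge0.
\]
Since $\bv U'_{\mathcal B}$ takes at most $2^{|\mathcal B|}$ values, $\PP(T'>|\mathcal B|+x)\le2^{-x}$ for $x\ge0$. Conditioning reduces entropy, so $\E T''\le\sum_{i\notin\mathcal B}h_i$. Also, $\E T=\sum_ih_i$. Therefore
\[
\E(T-\E T)^+\le\E(T'-|\mathcal B|)^++\E T''+(|\mathcal B|-\E T)^+\le2+\sum_i\psi(h_i).
\]
By Lemma~\ref{lem:couple}, $\sum_i\psi(h_i)=2^k\,\E\psi(H(V_k))\le2^k\,\E\psi(H_k)+1$. This completes the step.

\emph{Step 2: a potential that vanishes near $0$ and $1$.} Since $\rho>1/\nu$, we can fix $\ell\ge1$ such that, with $\theta=2^{-\rho\ell}$ and $\bv b$ uniform on $\{0,1\}^\ell$,
\[
\E\psi(H(V^{\bv b}))\ge2\theta\,\psi(H(V))\qquad\text{for all }V.
\]
Let $\Gamma=2/(\theta-2^{-\ell})$. By Step 1, we can fix $k_0$ such that $\E\psi(H_{k_0})\ge(\Gamma+2)2^{-k_0}$ whenever $n\ge k_0$. Define
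\[
2\eta=\min\{\theta2^{-\ell-1},2^{-k_0}\},\qquad g=(\psi-2\eta)^+.
\]
We claim that
\begin{equation}\label{eq:g}
\E g(H(V^{\bv b}))\ge\theta\,g(H(V))\qquad\text{for all }V.
\end{equation}
If $\psi(H(V))\ge2^{-\ell-1}$, the left side is at least $2\theta\psi(H(V))-2\eta\ge\theta\psi(H(V))$. Otherwise, all the values $H(V^{\bv b})$ lie on the same side of $1/2$ as $H(V)$, because $H$ and $1-H$ at most double in each step. On that side $g$ is convex, so \eqref{eq:g} follows from \eqref{eq:chain} and Jensen's inequality.

\emph{Step 3: iteration.} Let $a_k=\E g(H_k)$. The function $g$ is $1$-Lipschitz. By \eqref{eq:g} and Lemma~\ref{lem:couple},
\[
\E[g(H_{k+\ell})\mid\F_k]\ge\theta g(H(V_k))-v_k\ge\theta g(H_k)-2v_k.
\]
Hence $a_{k+\ell}\ge\theta a_k-2^{1-k}$. By the choice of $\Gamma$, this reads
\[
a_{k+\ell}-\Gamma2^{-k-\ell}\ge\theta\big(a_k-\Gamma2^{-k}\big).
\]
Since $a_{k_0}-\Gamma2^{-k_0}\ge2^{-k_0}$, we get $a_k\ge2^{-k_0}2^{-\rho(k-k_0)}$ for all $k\le n$ of the form $k_0+i\ell$ with $i\ge0$.

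By Lemma~\ref{lem:couple}, $\mathcal M_k$ occurs whenever $\psi(H_k)>2\eta$ and $v_k\le\eta$. Thus
\[
\PP(\mathcal M_k)\ge a_k-2^{-k}/\eta.
\]
As $\rho<1$, this is at least $c2^{-\rho k}$ once $k$ exceeds a constant. Dropping the first few terms of the progression gives $\mathcal K$.
\end{IEEEproof}

\end{document}
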